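# A Short Proof of Minimum-Energy Entrainment for Ensembles of Averaged Phase Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Zlotnik and Li on the periodic input of least energy that entrains an ensemble of oscillators to a target frequency. The setting is the averaged phase model with 1:1 locking, for uncoupled oscillators that share a continuous, nonconstant phase response curve (PRC) and whose natural frequencies fill a bounded interval. The optimal input is either a re-scaled PRC or a weighted difference of two shifted PRCs. We obtain global optimality in both cases by expanding a single square, with no calculus of variations and no differentiation. The argument does not require the autocorrelation of the PRC to take a negative value, and it identifies all minimizers.

## 1. Introduction

A self-sustained oscillator can be made to adopt the frequency of a weak periodic signal. This effect, called entrainment, occurs in neurons, circadian clocks, chemical reactions and electronic circuits [1, 2]. When the signal is supplied by a device, it is natural to ask which waveform does the job with the least energy. Phase reduction and averaging [2, 3] turn this question into an optimization problem in which an oscillator is described by its natural frequency and its phase response curve (PRC).

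Harada, Tanaka, Hankins and Kiss [4] used the calculus of variations to maximize the width of the locking range at fixed energy, and Zlotnik and Li [5] developed that approach for general PRCs. Tanaka [6, 7] later established global optimality for the width problem by applying Hölder's inequality to a difference of two shifted PRCs. The width, however, does not determine where the locking range lies. To entrain a given ensemble, the range must cover a prescribed interval of frequencies, which imposes one constraint at each end.

The solution of this ensemble problem is the main result of Zlotnik and Li [8], who extended it to subharmonic forcing in [9], again by variational methods. The derivation in [8] solves an Euler–Lagrange equation, reduces the problem to a nonlinear program in three variables, and decides which constraints are active. It then eliminates two multipliers and differentiates the resulting rational cost with respect to the autocorrelation of the PRC.

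In this paper, we replace those steps by the expansion of one square. The optimal waveforms and their energies are those of [8]. Bounding a norm from below in this way is the standard weak duality argument for minimum-norm problems [10], and the closest precedent in entrainment is Tanaka's use of an inequality in place of a variation. What we add is the observation that the two weights can be fixed in advance, independently of the phases at which a competing input locks. Those phases then enter the comparison through a single term of known sign, so there is no cost function left to optimize.

Section 2 fixes the model and notation, and Section 3 illustrates the method on one oscillator. Section 4 proves the ensemble theorem, using only Section 2. Section 5 describes all optimal and nearly optimal inputs, and Section 6 concludes.

## 2. Phase models

An oscillator with natural frequency $\omega$, PRC $Z$ and input $u$ is modeled by $\dot\psi=\omega+Z(\psi)u$. Throughout, $Z$ is real, $2\pi$-periodic, continuous and nonconstant. The input is $u(t)=v(\Omega t)$, where $\Omega$ is the target frequency and $v$ belongs to the space $\mathcal P$ of real $2\pi$-periodic functions that are square integrable over a period. Functions that agree almost everywhere are identified. We write

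$$
\langle f\rangle=\frac1{2\pi}\int_0^{2\pi}f(\theta)\,d\theta,\qquad Z_\varphi(\theta)=Z(\theta+\varphi),\qquad \Lambda_v(\varphi)=\langle Z_\varphi v\rangle ,
$$

and call $\langle v^2\rangle$ the *energy* of $v$.

For weak forcing, the phase difference $\psi-\Omega t$ is modeled by the averaged equation

$$
\dot\varphi=\omega-\Omega+\Lambda_v(\varphi). \tag{1}
$$

As in [8], the input $v$ *entrains* the oscillator when (1) has a fixed point. All statements below concern this averaged model. The natural frequencies entrained by $v$ form its *locking range*

$$
R[v]=\{\Omega-\Lambda_v(\varphi):\varphi\in\mathbb R\}.
$$

The function $\Lambda_v$ is periodic, and it is continuous because $Z$ is uniformly continuous. Hence $R[v]$ is a closed interval.

The autocorrelation $Q(\varphi)=\langle Z_\varphi Z\rangle$ is likewise continuous and periodic. Translation invariance of the average gives $\langle Z_sZ_t\rangle=Q(s-t)$, so $Q$ is even. Fix a phase $\delta$ at which $Q$ is smallest, and put

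$$
Q_0=Q(0)=\langle Z^2\rangle,\qquad Q_*=Q(\delta)=\min Q .
$$

Since $\langle(Z_\varphi\pm Z)^2\rangle=2(Q_0\pm Q(\varphi))$ and $Z$ is nonconstant,

$$
-Q_0\le Q_*\le Q(\varphi)\le Q_0,\qquad Q_*<Q_0 . \tag{2}
$$

## 3. Entrainment of a single oscillator

Let $\alpha=(\Omega-\omega)/Q_0$. The input $\alpha Z$ entrains the oscillator with frequency $\omega$, because $\Lambda_{\alpha Z}(0)=\Omega-\omega$, and its energy is $\alpha^2Q_0$. Any input $v$ that entrains this oscillator satisfies $\Lambda_v(s)=\alpha Q_0$ at some phase $s$, and therefore

$$
0\le\langle(v-\alpha Z_s)^2\rangle=\langle v^2\rangle-\alpha^2Q_0 .
$$

Thus the re-scaled PRC is optimal, as found in [5, 8]. For an ensemble we make the same computation with two phases, one for each end of the frequency interval.

## 4. Entrainment of an ensemble

Consider the oscillators with PRC $Z$ and natural frequencies in $[\omega_1,\omega_2]$. Call $v$ *admissible* if $[\omega_1,\omega_2]\subset R[v]$. The problem is

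$$
\text{minimize }\langle v^2\rangle\text{ over all admissible }v\in\mathcal P. \tag{3}
$$

Since $R[v]$ is closed, the open frequency interval used in [8] gives the same problem. Set

$$
a=\Omega-\omega_1,\qquad b=\omega_2-\Omega .
$$

Either number may be negative, but $-b\le a$. Admissibility means that $\Lambda_v$ takes every value in $[-b,a]$. By the intermediate value theorem, this is equivalent to $\max\Lambda_v\ge a$ and $\min\Lambda_v\le -b$.

Our candidates have the form $w=\alpha Z_\delta-\beta Z$ with real weights $\alpha,\beta$. They satisfy

$$
\Lambda_w(\varphi)=\alpha Q(\varphi-\delta)-\beta Q(\varphi), \tag{4}
$$

$$
\langle w^2\rangle=\alpha\Lambda_w(\delta)-\beta\Lambda_w(0)=(\alpha^2+\beta^2)Q_0-2\alpha\beta Q_* . \tag{5}
$$

**Lemma.** *If $\alpha\beta\ge0$ and $\langle w^2\rangle=\alpha a+\beta b$, then $\langle v^2\rangle\ge\langle w^2\rangle$ for every admissible $v$.*

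*Proof.* Choose phases $s,t$ with $\Lambda_v(s)=a$ and $\Lambda_v(t)=-b$. Expanding the square and using (5) gives

$$
\begin{aligned}
0&\le\langle(v-\alpha Z_s+\beta Z_t)^2\rangle\\
&=\langle v^2\rangle-2(\alpha a+\beta b)+(\alpha^2+\beta^2)Q_0-2\alpha\beta Q(s-t)\\
&=\langle v^2\rangle-\langle w^2\rangle-2\alpha\beta\,\bigl(Q(s-t)-Q_*\bigr)\\
&\le\langle v^2\rangle-\langle w^2\rangle .\qquad\square
\end{aligned} \tag{6}
$$

It remains to exhibit an admissible $w$ that meets the hypotheses of the Lemma. The choice depends on the signs of

$$
A=aQ_0+bQ_*,\qquad B=bQ_0+aQ_* . \tag{7}
$$

### Case I: One copy of the PRC suffices when $A\le0$ or $B\le0$.

If $A\le0$, take $\alpha=0$ and $\beta=b/Q_0$. Then (4) gives

$$
\Lambda_w(0)=-b,\qquad \Lambda_w(\delta)=-bQ_*/Q_0\ge a .
$$

If $B\le0$, take $\alpha=a/Q_0$ and $\beta=0$. Then (4) gives

$$
\Lambda_w(\delta)=a,\qquad \Lambda_w(0)=aQ_*/Q_0\le-b .
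$$

In both instances $w$ is admissible, $\alpha\beta=0$, and $\langle w^2\rangle=\alpha a+\beta b$ by (5). By the Lemma, $w$ is optimal.

### Case II: Two shifted copies are used when $A>0$ and $B>0$.

Here $(a+b)(Q_0+Q_*)=A+B>0$, so $Q_*\ne-Q_0$. By (2), the number $D=Q_0^2-Q_*^2$ is positive. Take $\alpha=A/D>0$ and $\beta=B/D>0$. Then (4) and (7) give

$$
\Lambda_w(\delta)=\frac{AQ_0-BQ_*}{D}=a,\qquad \Lambda_w(0)=\frac{AQ_*-BQ_0}{D}=-b .
$$

Again $w$ is admissible and $\langle w^2\rangle=\alpha a+\beta b$ by (5), so $w$ is optimal by the Lemma.

In both cases the locking range can be read from (4). Since $\alpha\beta\ge0$ and $Q_*\le Q\le Q_0$, every value of $\Lambda_w$ lies between $\Lambda_w(0)=\alpha Q_*-\beta Q_0$ and $\Lambda_w(\delta)=\alpha Q_0-\beta Q_*$. The endpoints of $R[w]$ are therefore $\Omega-\Lambda_w(\delta)$ and $\Omega-\Lambda_w(0)$. This completes the proof of the following result.

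**Theorem** (Zlotnik and Li [8], there for $Q_*<0$). *Let $Z$ be continuous, $2\pi$-periodic and nonconstant, and let $\omega_1\le\omega_2$. Put $a=\Omega-\omega_1$ and $b=\omega_2-\Omega$, and define $A,B$ by (7). In the averaged model (1), the global minimum of problem (3) is attained as follows.*

*(I−) If $A\le0$, it is attained by $v_-=-(b/Q_0)Z$. The energy is $b^2/Q_0$, and $R[v_-]$ has endpoints $\Omega+bQ_*/Q_0$ and $\omega_2$.*

*(I+) If $B\le0$, it is attained by $v_+=(a/Q_0)Z_\delta$. The energy is $a^2/Q_0$, and $R[v_+]$ has endpoints $\omega_1$ and $\Omega-aQ_*/Q_0$.*

*(II) If $A>0$ and $B>0$, it is attained by*

$$
v_*(\theta)=\frac{A\,Z(\theta+\delta)-B\,Z(\theta)}{Q_0^2-Q_*^2},\qquad\text{with}\qquad
\langle v_*^2\rangle=\frac{(a^2+b^2)Q_0+2abQ_*}{Q_0^2-Q_*^2}, \tag{8}
$$

*and $R[v_*]=[\omega_1,\omega_2]$.*

To compare this with [8], write $\Delta\omega_1=-a$, $\Delta\omega_2=b$ and $\Delta\varphi_*=\delta$, and suppose that $Q_*<0$. The waveforms are then those of [8], up to a phase shift. If $\omega_1<\Omega<\omega_2$, the conditions $A\le0$ and $B\le0$ read

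$$
\frac{\Delta\omega_1}{\Delta\omega_2}\ge\frac{Q_*}{Q_0}\qquad\text{and}\qquad\frac{\Delta\omega_2}{\Delta\omega_1}\ge\frac{Q_*}{Q_0},
$$

respectively, which are the two alternatives in the criterion given there for Case I. If $\Omega\le\omega_1$ then $A\le0$, and if $\Omega\ge\omega_2$ then $B\le0$. Because $B-A=(b-a)(Q_0-Q_*)$, within Case I the input $v_-$ applies when $b>a$ and $v_+$ applies when $a>b$, as in [8]. On the boundary $A=0$ or $B=0$, formula (8) reduces to $v_-$ or $v_+$, respectively, provided its denominator is nonzero.

When $Q_*>0$, Case II can occur even though $\Omega$ lies outside $[\omega_1,\omega_2]$. For example, $Z=1-\cos\theta$ has $Q_0=3/2$, $Q_*=1/2$ and $\delta=\pi$. For the interval $[\Omega+c,\Omega+5c]$ with $c>0$, we find $A=c$ and $B=7c$. The optimal input is $c(4\cos\theta-3)$, with energy $17c^2$.

The Lemma also recovers the maximum-width result for a fixed energy [4–7]. Given any $v\in\mathcal P$, take $[\omega_1,\omega_2]=R[v]$ and $\alpha=\beta=(a+b)/(2(Q_0-Q_*))$. Then (5) gives $\langle w^2\rangle=\alpha(a+b)$, so the length $a+b$ of $R[v]$ satisfies

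$$
(a+b)^2\le2(Q_0-Q_*)\langle v^2\rangle .
$$

By (4) and (5), equality holds for multiples of $Z_\delta-Z$. The input (8) is such a multiple when $\Omega=\tfrac12(\omega_1+\omega_2)$.

## 5. Sensitivity of the energy to the choice of waveform

Let $E$ be the minimum energy in (3), and let $\alpha,\beta$ be the weights chosen in Case I or Case II. For an admissible $v$, with $s,t$ as in the proof of the Lemma, (6) is the identity

$$
\langle v^2\rangle-E=\langle(v-\alpha Z_s+\beta Z_t)^2\rangle+2\alpha\beta\,\bigl(Q(s-t)-Q_*\bigr). \tag{9}
$$

Both terms on the right are nonnegative. An admissible input with energy at most $E+\eta$ is therefore within root mean square distance $\sqrt\eta$ of $\alpha Z_s-\beta Z_t$. In Case II it also satisfies $Q(s-t)\le Q_*+\eta/(2\alpha\beta)$.

Taking $\eta=0$ shows that every minimizer equals $\alpha Z_s-\beta Z_t$ for some $s,t$, with $Q(s-t)=Q_*$ in Case II. Conversely, a phase shift changes neither the energy nor the locking range, and $\delta$ was an arbitrary minimizer of $Q$. In Case I the minimizers are thus exactly the phase shifts of the stated input $v_-$ or $v_+$. In Case II they are exactly the phase shifts of the inputs (8), as $\delta$ runs over the minimizers of $Q$.

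## 6. Conclusions

For the averaged 1:1 phase model with a common continuous, nonconstant PRC, the minimum-energy ensemble entrainment theorem follows from the intermediate value theorem and the nonnegativity of one square. The proof compares an explicit input with every admissible one, so existence and global optimality are obtained together, and the equality case gives all minimizers. How well these inputs perform on an unreduced neuron model is a separate question, which is studied numerically in [8] and is not addressed here.
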